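# TiltedAPT: A Sharp Error Exponent for the Fixed-Budget Thresholding Linear Bandit Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Thresholding Linear Bandit (TLB) problem with $K$ arms in dimension $d$, precision $\epsilon$ and budget $T$. Wu, Tsai and Lin (2024) proved the error exponent $1/(16dH)$ for LinearAPT, where $H$ is the sum of the $K$ inverse squared gaps. We introduce TiltedAPT, which attains the exponent $1/(4\rho)$ on every instance. Here $\rho$ is an optimal-design complexity, unknown to the algorithm, that is at most twice the sum of the $d$ largest terms of $H$. The constant $1/4$ is best possible for every $\epsilon>0$ and every arm set without parallel arms. For unstructured arms and $\epsilon=0$, the same algorithm attains $1/(2H)$, the exponent of the best static allocation chosen with knowledge of the means. This is four times the exponent known for APT, and its constant is also best possible. A second algorithm obtains an exponent of order $1/\rho$ at moderate budgets, using $O(\log d)$ batches.

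## 1 Introduction

In the Thresholding Bandit Problem (TBP), a learner samples a collection of arms and then reports which of their means exceed a given threshold. In the linear version, the means are linear in known feature vectors, so one pull carries information about many arms. With a fixed budget, the probability of a wrong report decays exponentially, and the main question is how large the exponent can be.

Wu, Tsai and Lin (2024) proposed LinearAPT for this setting. For arms of norm at most $L$ and a parameter with $\|\theta\|<\sqrt{T/(16H)}$, they proved

$$
\mathbb E[\mathcal L(T)]\le \exp\Big\{\log(1+TL^2)-\frac1d\Big(\sqrt{\tfrac{T}{16H}}-\|\theta\|\Big)^2\Big\}.
$$

This exponent loses a factor $d$, and $H$ charges separately for every arm. Fixed-confidence theory suggests a smaller, geometric complexity. However, a fixed-budget learner does not know that complexity, and in best-arm identification this ignorance provably costs a logarithmic factor (Carpentier and Locatelli, 2016). We show that linear thresholding has no such cost.

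The paper makes three contributions.

- **A sharp exponent.** TiltedAPT has exponent at least $1/(4\rho)$, which is always at least $2d$ times the one above (Theorem 1). No bound on $\|\theta\|$ or on the arms is needed. For $\epsilon>0$, no algorithm can replace $1/4$ by a larger constant (Theorem 3).
- **The static oracle in the unstructured case.** For $\epsilon=0$ and linearly independent arms, the exponent improves to $1/(2H)$, again with the best possible constant (Theorems 1 and 3).
- **A guarantee at moderate budgets.** DoublingAPT has no tuning parameter. Up to a rounding cost, it errs with probability at most $\delta$ once $T$ is of order $\rho\,(\log(1/\delta)+\log(2K)\log(2d))$ (Theorem 2).

## 2 Related Works

Table 1 places our results among the closest ones we know.

| | Fixed budget | Fixed confidence |
|---|---|---|
| Unstructured | Locatelli et al. (2016); Ouhamma et al. (2021); this paper | Chen et al. (2014) |
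| Linear | Wu et al. (2024); this paper | Degenne et al. (2020); Mason et al. (2021); Ochoa Rivera and Tewari (2024) |

*Table 1: Work on thresholding bandits, by model and setting.*

### 2.1 Unstructured Thresholding Bandit Problems

Locatelli et al. (2016) introduced APT and showed that exponents of order $1/H$ are optimal. For $\epsilon=0$, Ouhamma et al. (2021) proved a bound for a variant of APT that reads $2K\sqrt{eT}\exp(-T/(8H))$ in our normalization. Degenne (2023) showed that in several identification tasks no single algorithm matches the best static allocation on all instances. He left Gaussian thresholding open, noting that APT comes within a constant factor.

### 2.2 Structured Thresholding Bandit Problems

Optimal-design complexities such as $\rho$ come from linear best-arm identification (Soare et al., 2014; Fiez et al., 2019). Degenne et al. (2020) and Ochoa Rivera and Tewari (2024) give asymptotically optimal fixed-confidence algorithms for linear thresholding.

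Related fixed-budget results concern best-arm identification. The exponents of Katz-Samuels et al. (2020) and Yang and Tan (2022) contain logarithmic factors, and the latter depends only on the top $d$ arms. The reduction of Balagopalan et al. (2026) turns a sample complexity $A\log(1/\delta)+C$ into an error bound $\exp(-\Omega(T/(A\log T)))$. For unstructured arms, Komiyama et al. (2022) characterize the best exponent relative to a given complexity through a generally intractable optimization problem. Komiyama et al. (2025) attain it up to a constant factor. We use their notion of optimality and, like them, compare separate batch estimates with the true parameter.

### 2.3 Level Set Estimation

Gotovos et al. (2013) study thresholding under a Gaussian process model. Mason et al. (2021) use experimental design and match a complexity of the type of $\rho$ up to logarithmic factors. These are fixed-confidence guarantees.

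## 3 Problem Definition

| Symbol | Meaning |
|---|---|
| $x_i,\ \theta,\ \mu_i$ | Arm vector, true parameter, mean $\langle x_i,\theta\rangle$ |
| $\tau,\ \epsilon,\ T$ | Threshold, precision, budget |
| $m_i(z)$ | Margin $\langle x_i,z\rangle-\tau$ at a candidate parameter $z$ |
| $\Gamma_i(z)$ | Gap $\sqrt{m_i(z)^2+\epsilon^2}$ |
| $\Delta_i$ | Usual gap $\lvert\mu_i-\tau\rvert+\epsilon$ |
| $H,\ H_d$ | Sum of all the $\Delta_i^{-2}$, and of the $d$ largest |
| $s$ | $\min\{K,\ d(d+1)/2+1\}$ |

*Table 2: Notation.*

### 3.1 Linear Bandit

The arms $x_1,\dots,x_K\in\mathbb R^d$ are known. We assume that they are nonzero and span $\mathbb R^d$, since otherwise we can discard zero arms and work in the span. A pull of arm $i$ returns an independent reward $\mu_i+\xi$, where $\mathbb E e^{a\xi}\le e^{a^2/2}$ for all real $a$. We write $\|v\|_A^2=v^\top Av$.

A *design* is a probability vector $\lambda$ on $[K]$. Its matrix and its precision for arm $i$ are

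$$
A(\lambda)=\sum_k\lambda_kx_kx_k^\top,\qquad p_i(\lambda)=\min\{\|v\|^2_{A(\lambda)}:\langle x_i,v\rangle=1\}.
$$

As a minimum of linear functions, $p_i$ is concave and upper semicontinuous. It equals $\|x_i\|^{-2}_{A(\lambda)^{-1}}$ when $A(\lambda)$ is invertible. The definition gives $p_i(\lambda)\ge\lambda_i$ and

$$
p_i(\lambda)\langle x_i,v\rangle^2\le\|v\|^2_{A(\lambda)}\qquad\text{for all }v.\tag{1}
$$

The case $K=d$ is the unstructured problem, and there $p_i(\lambda)=\lambda_i$.

### 3.2 Thresholding Bandit

After at most $T$ pulls, the learner outputs estimates $\hat\mu_i$. Arm $i$ is *misclassified* if $\mu_i\ge\tau+\epsilon$ and $\hat\mu_i<\tau$, or if $\mu_i<\tau-\epsilon$ and $\hat\mu_i\ge\tau$. The loss $\mathcal L(T)$ is the indicator that some arm is misclassified. A family of algorithms, one for each budget, has *exponent*

$$
\mathcal E(\theta)=\liminf_{T\to\infty}-\frac1T\log\mathbb E_\theta[\mathcal L(T)].
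$$

We measure the difficulty of an instance by

$$
\rho=\rho(\theta)=\frac1{g(\theta)},\qquad g(z)=\max_\lambda\min_i\,p_i(\lambda)\Gamma_i(z)^2 .
$$

We consider only instances with $\rho<\infty$. This excludes just the case where $\epsilon=0$ and some $\mu_i=\tau$, in which $H$ is infinite too. If $K=d$ and $\epsilon=0$, then $\rho=H$.

## 4 Algorithm

Both algorithms work in batches. To *play* $(\lambda,n)$ for a real $n>0$, first replace $\lambda$ by a design with the same matrix and at most $s$ atoms, which exists by Carathéodory's theorem. Then pull each arm $k$ exactly $\lceil n\lambda_k\rceil$ times. This takes at most $n+s$ pulls and produces a Gram matrix at least $nA(\lambda)$.

For batch $t$, let $V_t$ be this Gram matrix, and let $\hat\theta_t$ be any least-squares solution computed from that batch alone. Let $\lambda^G$ maximize $\det A(\lambda)$. We assume that design problems, which are convex programs, are solved exactly.

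### 4.1 TiltedAPT

The algorithm takes an accuracy $\eta\in(0,1/5)$ and a tilt $\kappa\in[1/2,1)$. Set

$$
\Lambda=\frac1{1-\kappa},\quad q=\log_2(4K),\quad M=\Big\lceil q\Big(\frac{1200\Lambda d}{\eta^2}\Big)^2\Big\rceil,\quad n=\frac{T-(M+1)s}{(1+\eta)M}.
$$

It maintains a strictly convex quadratic $F_t(z)=F_t(z_t)+\|z-z_t\|^2_{W_t}$ with minimizer $z_t$. The *score* and the *deficit* of arm $i$ are

$$
G_i(t)=F_t(z_t)+\frac{\Gamma_i(z_t)^2}{\|x_i\|^2_{W_t^{-1}}},\qquad D_i(t)=\max\{-G_i(t),0\}.
$$

The second term of the score is a linear analogue of the squared APT index.

**Algorithm 1: TiltedAPT**

1. Play $(\lambda^G,\eta Mn)$. Set $A_0=V_0/n$ and $F_0(z)=\|z-\hat\theta_0\|^2_{A_0}$.
2. For $t=1,\dots,M$:
   - If $D(t-1)\ne0$, let $w$ be the probability vector with $w_i\propto D_i(t-1)^{q-1}$. Otherwise let $w$ be the unit mass at an arm of smallest score.
   - Choose $\lambda_t$ to maximize $\prod_{i:w_i>0}p_i(\lambda)^{w_i}$, and set $R_t(z)=\sum_iw_i\,p_i(\lambda_t)\Gamma_i(z)^2$.
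   - Play $(\lambda_t,n)$ and set $A_t=V_t/n$.
   - Set $F_t=F_{t-1}+f_t$, where $f_t(z)=\|z-\hat\theta_t\|^2_{A_t}-\kappa R_t(z)$.
3. Output $\hat\mu_i=\langle x_i,z_M\rangle$.

The number of pulls is at most $(1+\eta)Mn+(M+1)s=T$. By (1), the quadratic part of $R_t$ lies between $0$ and $A_t$. Hence $f_t$ is convex and

$$
0\prec A_0\preceq W_t\preceq A_0+\dots+A_t.\tag{2}
$$

The tilt $\kappa R_t$ is what removes the need to know $\rho$. The algorithm keeps all scores nearly nonnegative. Any parameter $z$ under which the output is wrong must then have a squared loss of nearly $\kappa\sum_tR_t(z)$ or more, and Lemma 3 shows that this sum is at least $\kappa M/\rho(z)$. Each such parameter is therefore rejected with a strength suited to its own complexity.

The weights follow the approachability strategy of Blackwell (1956), with the polynomial potential described by Cesa-Bianchi and Lugosi (2006). The design rule is proportional fairness (Kelly, 1997), which Im et al. (2014) used to schedule jobs of unknown size. The view of pure exploration as a game against alternative parameters appears in Degenne et al. (2020).

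### 4.2 DoublingAPT

TiltedAPT uses many batches to obtain the exact constant. The next algorithm gives up that constant and uses only $J=4\lceil\log_2(2d)\rceil$ batches.

**Algorithm 2: DoublingAPT**

1. Set $n=T/J-s$ and $\lambda_1=\lambda^G$.
2. For $t=1,\dots,J$:
   - Play $(\lambda_t,n)$ and sort the arms by increasing $\sqrt{p_i(\lambda_t)}\,\Gamma_i(\hat\theta_t)$.
   - Find the longest initial segment $I_t$, possibly empty, for which some design $\nu$ has $p_i(\nu)\ge3p_i(\lambda_t)$ for all $i\in I_t$.
   - For such a design $\nu$, set $\lambda_{t+1}=(\lambda_t+\nu)/2$.
3. Output $\hat\mu_i=\sum_t\sqrt{p_i(\lambda_t)}\langle x_i,\hat\theta_t\rangle\big/\sum_t\sqrt{p_i(\lambda_t)}$.

### 4.3 Theoretical Bound

Four lemmas prepare the main theorem.

**Lemma 1** (Kiefer and Wolfowitz, 1960). *For every arm, $\|x_i\|^2_{A(\lambda^G)^{-1}}\le d$, with equality on the support of $\lambda^G$. Consequently $A(\lambda)\preceq dA(\lambda^G)$ for every design $\lambda$.*

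*Proof.* The first statement is the equivalence theorem. It gives $x_ix_i^\top\preceq dA(\lambda^G)$, and averaging gives the second. ∎

**Lemma 2.** $\rho\le2H_d\le2H$.

*Proof.* See Appendix D. ∎

The next lemma is the source of the constants.

**Lemma 3.** *Let $w$ be a probability vector, let $\lambda$ maximize $\prod_{i:w_i>0}p_i(\lambda)^{w_i}$, and let $R=\sum_iw_ip_i(\lambda)\Gamma_i^2$.*

*(a) $R(z)\ge g(z)$ for every $z$.*

*(b) Suppose that $m_i(z_i^\pm)=\pm\epsilon$ for each $i$. Let $Z=z_i^\pm$, where $i$ is drawn from $w$ and the sign is uniform and independent. Then for every $y\in\mathbb R^d$,*

$$
\mathbb E R(Z)\le2\,\mathbb E\|Z-y\|^2_{A(\lambda)}.
$$

*If $K=d$ and $\epsilon=0$, the factor $2$ can be replaced by $1$.*

*Proof.* (a) For any design $\lambda'$, the AM–GM inequality and the choice of $\lambda$ give

$$
R(z)\ge\prod_{i:w_i>0}\big(p_i(\lambda)\Gamma_i(z)^2\big)^{w_i}\ge\prod_{i:w_i>0}\big(p_i(\lambda')\Gamma_i(z)^2\big)^{w_i}\ge\min_ip_i(\lambda')\Gamma_i(z)^2 .
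$$

(b) Let $\bar z=\mathbb EZ$ and $\sigma^2=\mathbb E\|Z-\bar z\|^2_{A(\lambda)}$, so that $\sigma^2\le\mathbb E\|Z-y\|^2_{A(\lambda)}$. Applying (1) with arm $i$ to $z_i^\pm-\bar z$ gives

$$
\sigma^2\ge\sum_iw_ip_i(\lambda)\frac{(\epsilon-m_i(\bar z))^2+(\epsilon+m_i(\bar z))^2}{2}=R(\bar z).
$$

Applying (1) to $Z-\bar z$ gives $p_i(\lambda)\operatorname{Var}m_i(Z)\le\sigma^2$ for every $i$. Therefore

$$
\mathbb ER(Z)=R(\bar z)+\sum_iw_ip_i(\lambda)\operatorname{Var}m_i(Z)\le2\sigma^2 .
$$

Now let $K=d$ and $\epsilon=0$. Then $p_i(\lambda)=\lambda_i$, so the maximizer is $\lambda=w$. Since $m_i(Z)=0$ with probability at least $w_i$, Cauchy–Schwarz gives $(\mathbb Em_i(Z))^2\le(1-w_i)\mathbb E[m_i(Z)^2]$. Hence

$$
\mathbb ER(Z)=\sum_iw_i^2\,\mathbb E[m_i(Z)^2]\le\sum_iw_i\operatorname{Var}m_i(Z)=\sigma^2.\qquad∎
$$

Call $\kappa$ *admissible* if $\kappa=1/2$, or if $K=d$, $\epsilon=0$ and $\kappa\in[1/2,1)$.

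**Lemma 4.** *Run TiltedAPT with an admissible $\kappa$ and $T\ge(M+1)s/\eta$. Define*

$$
C=\sum_{t=0}^M\|\hat\theta_t-\theta\|^2_{A_t},\qquad U=\kappa\sum_{t=1}^MR_t(\theta).
$$

*For every realization of the rewards and every arm $i$, we have $G_i(M)\ge-\eta(C+U)$.*

*Proof.* See Appendix E. ∎

We can now state the main result.

**Theorem 1.** *Let $\eta\in(0,1/5)$, let $\kappa$ be admissible, and let $T\ge(M+1)s/\eta$. For every $\theta$, TiltedAPT satisfies*

$$
\mathbb E[\mathcal L(T)]\le\exp\Big\{dM\log\frac1\eta-(1-5\eta)\frac{\kappa T}{2\rho}\Big\}.
$$

*In particular, with $\eta=T^{-1/8}$ and $\kappa=1/2$,*

$$
\mathcal E(\theta)\ge\frac1{4\rho}\ge\frac1{8H_d}\qquad\text{for every }\theta.
$$

*If $K=d$ and $\epsilon=0$, the choice $\eta=T^{-1/8}$, $\kappa=1-\eta$ gives $\mathcal E(\theta)\ge1/(2H)$ for every $\theta$.*

*Proof.* See Appendix A. ∎

**Theorem 2.** *For every $\theta$ and every $T>Js$, DoublingAPT satisfies*

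$$
\mathbb E[\mathcal L(T)]\le\exp\Big\{J\log(2K)-\frac{T-Js}{512\rho}\Big\}.
$$

*Proof.* See Appendix B. ∎

**Theorem 3.** *Suppose that no two arms are parallel and that the noise is standard Gaussian. For every threshold and every family of algorithms,*

$$
\inf_\theta\rho(\theta)\mathcal E(\theta)\le\begin{cases}1/4&\text{if }\epsilon>0,\\ 1/2&\text{if }\epsilon=0.\end{cases}
$$

*Proof.* See Appendix C. ∎

Under these hypotheses, the largest achievable value of $\inf_\theta\rho(\theta)\mathcal E(\theta)$ is therefore exactly $1/4$ when $\epsilon>0$. It is exactly $1/2$ when $\epsilon=0$ and $K=d$.

### 4.4 Analysis

| Scenario | Result | Guaranteed exponent |
|---|---|---|
| Linear | Wu et al. (2024) | $1/(16dH)$ |
| Linear | Theorem 1 | $1/(4\rho)\ge1/(8H_d)$ |
| Linear, $O(\log d)$ batches | Theorem 2 | $1/(512\rho)$ |
| Unstructured, $\epsilon=0$ | Ouhamma et al. (2021) | $1/(8H)$ |
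| Unstructured, $\epsilon=0$ | Theorem 1 | $1/(2H)$ |

*Table 3: Fixed-budget error exponents.*

Theorem 1 multiplies the exponent of Wu et al. by at least $2dH/H_d$. This factor equals $2K$ when all gaps are equal. The gain can be much larger, because $\rho$ allows a hard arm to be classified by pulling other arms. For example, take $d=1$, $\theta=1$, $\tau=\epsilon=0$ and arms $1$ and $\alpha\in(0,1)$. Then $\rho=1$, whereas $H=1+\alpha^{-2}$.

For unstructured Gaussian arms with $\epsilon=0$, a static allocation $\lambda$ that reports empirical signs has exponent $\min_i\lambda_i\Delta_i^2/2$. The best such allocation depends on the means and has exponent $1/(2H)$. Theorem 1 reaches this exponent on all instances with one algorithm. In the terminology of Degenne (2023), the smallest maximal difficulty ratio relative to static proportions is thus exactly $1$ for Gaussian thresholding.

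The results have some limitations. For fixed $\eta$ and $\kappa$, the additive term in Theorem 1 does not depend on $T$ or $\theta$, but it is of order $d^3\log(4K)$ with a very large constant. Theorem 1 is therefore a large-budget result, and Theorem 2 is the more useful one at moderate budgets. Unlike LinearAPT, both algorithms need $T$ in advance. Finally, Theorem 3 limits the constant that can hold for all $\theta$ at once. It does not exclude larger exponents on particular instances.

## 5 Conclusion

Fixed-budget linear thresholding admits an error exponent of order $1/\rho$, with no loss in the dimension and no logarithmic cost of adaptation. We determined the best uniform constant for positive precision, and for zero precision in the unstructured case.

For $\epsilon=0$ and $K>d$ pairwise non-parallel arms, our results place the constant between $1/4$ and $1/2$, and its value remains open. It would also be useful to obtain the sharp constant together with an additive term as small as that of Theorem 2. We have not evaluated the algorithms empirically.

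## Appendix A: Proof of Theorem 1

The assumption on the budget gives

$$
Mn\ge\frac{1-\eta}{1+\eta}T\ge(1-2\eta)T.\tag{3}
$$

**Step 1: An error forces a large squared loss.** Suppose that arm $i$ is misclassified. Then

$$
|\langle x_i,\theta-z_M\rangle|\ge|m_i(z_M)|+\epsilon\ge\Gamma_i(z_M).
$$

By Cauchy–Schwarz, $\|\theta-z_M\|_{W_M}\ge\Gamma_i(z_M)/\|x_i\|_{W_M^{-1}}$. Together with Lemma 4, this yields

$$
C-U=F_M(\theta)=F_M(z_M)+\|\theta-z_M\|_{W_M}^2\ge G_i(M)\ge-\eta(C+U).
$$

Thus $C\ge(1-2\eta)U$. Lemma 3(a) gives $U\ge\kappa M/\rho$, so by (3),

$$
nC\ge(1-2\eta)^2\kappa T/\rho.\tag{4}
$$

**Step 2: Concentration.** Condition on the history before batch $t$, which fixes the arms of that batch. Let $\xi$ be its noise vector. Let $P$ be the orthogonal projection onto the column space of its design matrix, which has rank at most $d$. Least squares gives $n\|\hat\theta_t-\theta\|^2_{A_t}=\|P\xi\|^2$.

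For an independent standard Gaussian vector $\zeta$ and $\gamma\in(0,1)$,

$$
\mathbb Ee^{\gamma\|P\xi\|^2/2}=\mathbb Ee^{\sqrt\gamma\langle P\zeta,\xi\rangle}\le\mathbb Ee^{\gamma\|P\zeta\|^2/2}\le(1-\gamma)^{-d/2}.
$$

Take $\gamma=1-\eta$ and iterate over the $M+1$ batches. This gives

$$
\mathbb Ee^{(1-\eta)nC/2}\le\eta^{-d(M+1)/2}\le\eta^{-dM}.
$$

**Step 3: Conclusion.** Apply Markov's inequality to the event (4), and use $(1-\eta)(1-2\eta)^2\ge1-5\eta$. This proves the finite-budget bound.

Now let $\eta=T^{-1/8}$. For $\kappa=1/2$ we have $M=O(T^{1/2})$, and for $\kappa=1-\eta$ we have $M=O(T^{3/4})$. In both cases the conditions on $\eta$ and $T$ hold for large $T$, and $dM\log(1/\eta)=o(T)$. The two exponents follow, and Lemma 2 gives the comparison with $H_d$. ∎

## Appendix B: Proof of Theorem 2

The proof limits the progress that one inaccurate batch can undo, in the spirit of the random-walk arguments of Feige et al. (1994).

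Every $A(\lambda_t)$ is invertible, since $\lambda_t\ge2^{1-t}\lambda^G$. Let $r=\rho^{-1/2}$, let $\lambda^*$ attain $g(\theta)$, and put

$$
e_t=\max_j\sqrt{p_j(\lambda_t)}\,|\langle x_j,\hat\theta_t-\theta\rangle|,\qquad u_{t,j}=\sqrt{p_j(\lambda_t)}\,\Gamma_j(\theta).
$$

The gap $\Gamma_j$ is $1$-Lipschitz in $m_j$, so the sorting index of arm $j$ is within $e_t$ of $u_{t,j}$.

**Step 1: An undersampled arm gains precision.** Fix an arm $i$. Call batch $t$ *helpful* if $u_{t,i}+2e_t\le r/\sqrt3$. In a helpful batch, every arm $j$ ranked no later than $i$ has $u_{t,j}\le u_{t,i}+2e_t\le r/\sqrt3$. For all these arms,

$$
p_j(\lambda^*)\ge r^2/\Gamma_j(\theta)^2\ge3p_j(\lambda_t).
$$

Hence $i\in I_t$, and concavity gives $p_i(\lambda_{t+1})\ge2p_i(\lambda_t)$. In any batch, concavity gives $p_i(\lambda_{t+1})\ge p_i(\lambda_t)/2$.

**Step 2: Counting batches.** Let $a_t=\min\{1,\log_2(3u_{t,i}^2/r^2)\}$. Lemma 1 gives $u_{1,i}^2\ge r^2/d$, so $a_1\ge1-\log_2d$. In a helpful batch, $a_t\le0$ and $a_{t+1}\ge a_t+1$. In any other batch, $a_{t+1}\ge a_t-1$.

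Suppose that $N$ batches are not helpful. Since $a_{J+1}\le1$, we get $J-2N\le\log_2d\le J/4$. Thus $N\ge3J/8$, and

$$
\sum_{t=1}^J(u_{t,i}+2e_t)\ge\frac{\sqrt3}{8}Jr.\tag{5}
$$

**Step 3: An error forces large deviations.** If arm $i$ is misclassified, then $|m_i(\theta)|\ge\epsilon$, and so $|\hat\mu_i-\mu_i|\ge|m_i(\theta)|\ge\Gamma_i(\theta)/\sqrt2$. By the definition of $\hat\mu_i$, this implies $\sum_tu_{t,i}\le\sqrt2\sum_te_t$. Since $2+\sqrt2\le2\sqrt3$, inequality (5) gives

$$
\sum_te_t\ge Jr/16.
$$

This event does not depend on $i$.

**Step 4: Conclusion.** Given the past, $\langle x_j,\hat\theta_t-\theta\rangle$ is sub-Gaussian with variance proxy $\|x_j\|^2_{V_t^{-1}}\le1/(np_j(\lambda_t))$. Summing over arms and signs, the conditional expectation of $\exp(\gamma ne_t)$ is at most $2K\exp(\gamma^2n/2)$ for $\gamma>0$. Iterate over the batches and apply Markov's inequality with $\gamma=r/16$:

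$$
\mathbb E[\mathcal L(T)]\le(2K)^J\exp(-Jnr^2/512).
$$

Finally, $Jn=T-Js$, and the algorithm uses at most $J(n+s)=T$ pulls. ∎

## Appendix C: Proof of Theorem 3

This is a standard change of measure from the midpoint of two instances.

**Step 1: Two instances.** Let $x_1$ have maximal Euclidean norm, and put $v=x_1/\|x_1\|^2$. Then $|\langle x_k,v\rangle|\le1$ for all $k$. Since no other arm is parallel to $x_1$, there is a vector $u\perp x_1$ with $\langle x_k,u\rangle\ne0$ for all $k\ne1$. For $a>\epsilon$ and large $y$, define

$$
\theta^0=\tau v+yu,\qquad\theta^\pm=\theta^0\pm av.
$$

We have $m_1(\theta^\pm)=\pm a$, and all other gaps tend to infinity with $y$. Using $p_k(\lambda)\ge\lambda_k$ with $\lambda_k\propto\Gamma_k(\theta^\pm)^{-2}$,

$$
\rho(\theta^\pm)\le\sum_k\Gamma_k(\theta^\pm)^{-2}\longrightarrow\frac1{a^2+\epsilon^2}\qquad(y\to\infty).\tag{6}
$$

**Step 2: Change of measure.** We may assume that the algorithm uses exactly $T$ pulls. Let $\phi(t)$ be the arm pulled at time $t$, and let $\beta_t=a\langle x_{\phi(t)},v\rangle$, so that $|\beta_t|\le a$. Write $\xi_t$ for the reward minus its mean under $\theta^0$. Then

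$$
\log\frac{d\mathbb P_{\theta^\pm}}{d\mathbb P_{\theta^0}}=\pm\sum_t\beta_t\xi_t-\frac12\sum_t\beta_t^2 .
$$

Under $\theta^0$, the martingale $\sum_t\beta_t\xi_t$ has variance at most $a^2T$. By Chebyshev's inequality, its absolute value is at most $2a\sqrt T$ with probability at least $3/4$.

One of the two labels for arm $1$ is output with $\mathbb P_{\theta^0}$-probability at least $1/2$. That label is wrong under one of $\theta^+$ and $\theta^-$. Intersecting the two events gives

$$
\max_\pm\mathbb E_{\theta^\pm}[\mathcal L(T)]\ge\tfrac14\exp\big(-a^2T/2-2a\sqrt T\big).
$$

**Step 3: Conclusion.** One sign attains this maximum for infinitely many $T$, and the corresponding instance has exponent at most $a^2/2$. By (6),

$$
\inf_\theta\rho(\theta)\mathcal E(\theta)\le\frac{a^2}{2(a^2+\epsilon^2)}.
$$

The right side equals $1/2$ if $\epsilon=0$. If $\epsilon>0$, it tends to $1/4$ as $a\downarrow\epsilon$. ∎

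## Appendix D: Proof of Lemma 2

Write $\Gamma_i=\Gamma_i(\theta)$ and $y_i=x_i/\Gamma_i$. Apply Lemma 1 to the vectors $y_i$, obtaining a design $\nu$ with matrix $B=\sum_i\nu_iy_iy_i^\top$. Since $\nu_iy_iy_i^\top\preceq B$, we have $\nu_i\|y_i\|^2_{B^{-1}}\le1$. The equality statement in Lemma 1 then gives $d\nu_i\le1$ for all $i$.

Let $Y=\sum_i\nu_i\Gamma_i^{-2}$ and $\lambda_i=\nu_i\Gamma_i^{-2}/Y$. Then $A(\lambda)=B/Y$, so $p_i(\lambda)\Gamma_i^2\ge1/(dY)$ for all $i$. Since $\Delta_i^2\le2\Gamma_i^2$,

$$
\rho\le dY\le2\sum_i(d\nu_i)\Delta_i^{-2}\le2H_d.
$$

The last step holds because the coefficients $d\nu_i$ lie in $[0,1]$ and sum to $d$. ∎

## Appendix E: Proof of Lemma 4

Fix a realization of the rewards, and set

$$
S=C+U,\qquad c_t=\|\hat\theta_t-\theta\|_{A_t},\qquad h=\frac{2d}{\eta M},\qquad b=\sqrt{8\Lambda hS}.
$$

Note that $\Lambda\ge2$. By (3) and the assumption on $T$, we have $T/n\le2M$ and $n\ge s$. Each batch $t\ge1$ therefore has at most $2n$ pulls. Since $A_0\succeq\eta MA(\lambda^G)$, Lemma 1 and (2) give

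$$
A(\lambda_t)\preceq A_t\preceq2dA(\lambda^G)\preceq hA_0\preceq hW_{t-1}.\tag{7}
$$

The function $\sqrt{R_t(z)}$ is the Euclidean norm of the vector with blocks $\sqrt{w_ip_i(\lambda_t)}\,(m_i(z),\epsilon)$. By (1), it is $1$-Lipschitz for the seminorm $\|\cdot\|_{A_t}$, and

$$
|\langle\nabla R_t(z),v\rangle|\le2\sqrt{R_t(z)}\,\|v\|_{A_t}.\tag{8}
$$

Let $z_i^\pm(t)$ minimize $F_t$ on the hyperplane $\{m_i=\pm\epsilon\}$. The minimum value is $F_t(z_t)+(\pm\epsilon-m_i(z_t))^2/\|x_i\|^2_{W_t^{-1}}$. Averaging over the two signs,

$$
G_i(t)=\tfrac12F_t(z_i^+(t))+\tfrac12F_t(z_i^-(t)).\tag{9}
$$

**Step 1: The relevant points are near $\theta$.** For $t\ge1$, put $a=\|z-\theta\|_{A_t}$ and $u_t=\sqrt{\kappa R_t(\theta)}$. The triangle inequality, followed by minimization over $a$, gives

$$
f_t(z)\ge(a-c_t)^2-(u_t+\sqrt\kappa\,a)^2\ge-\Lambda(\sqrt\kappa\,c_t+u_t)^2\ge-2\Lambda(c_t^2+u_t^2).
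$$

Also $F_0(z)\ge\frac12\|z-\theta\|^2_{A_0}-c_0^2$. Summing, for all $0\le t\le M$ and all $z$,

$$
F_t(z)\ge\tfrac12\|z-\theta\|^2_{A_0}-2\Lambda S.\tag{10}
$$

Let $\mathcal N=\{z:\|z-\theta\|^2_{A_0}\le8\Lambda S\}$. This set has three properties.

- It contains $z_t$, by (10) and $F_t(z_t)\le F_t(\theta)\le S$.
- It contains both points $z_i^\pm(t)$ whenever $D_i(t)>0$, by (9) and (10).
- Every $z\in\mathcal N$ has $\|z-\theta\|_{A_t}\le b$ for $t\ge1$, by (7).

**Step 2: The tilt is bounded on $\mathcal N$.** We claim that

$$
R_t(z)\le16b^2\qquad\text{for all }z\in\mathcal N,\ 1\le t\le M.\tag{11}
$$

The set $\mathcal N$ has diameter at most $2b$ for $\|\cdot\|_{A_t}$. By the Lipschitz property, it suffices to find one point of $\mathcal N$ at which $R_t\le2b^2$.

If $D(t-1)\ne0$, apply Lemma 3(b) to the points $z_i^\pm(t-1)$ with $y=\theta$. Those of positive weight lie in $\mathcal N$. Hence $\mathbb ER_t(Z)\le2b^2$, and one of them is the required point.

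If $D(t-1)=0$, write $W=W_{t-1}$ and $B_j(z)=\Gamma_j(z)/\|x_j\|_{W^{-1}}$. Each $B_j$ is $1$-Lipschitz for $\|\cdot\|_W$, and $w$ is the unit mass at an arm $i$ minimizing $B_i(z_{t-1})$. Let $\bar\lambda$ be the empirical distribution of the pulls before batch $t$. By (2) and $T/n\le2M$, we have $W\preceq2MA(\bar\lambda)$. Lemma 3(a) gives $U\ge Mg(\theta)/2$, so

$$
\min_jB_j(\theta)^2\le2M\min_jp_j(\bar\lambda)\Gamma_j(\theta)^2\le2Mg(\theta)\le4S\le2\Lambda S.
$$

By (10),

$$
\|\theta-z_{t-1}\|_W^2=F_{t-1}(\theta)-F_{t-1}(z_{t-1})\le S+2\Lambda S\le3\Lambda S.
$$

It follows that $B_i(z_{t-1})^2\le2(2\Lambda S+3\Lambda S)=10\Lambda S$. Finally, (7) gives

$$
R_t(z_{t-1})=p_i(\lambda_t)\Gamma_i(z_{t-1})^2\le hB_i(z_{t-1})^2\le10\Lambda hS\le2b^2 .
$$

This proves (11).

**Step 3: The effect of one batch.** We show that

$$
\|D(t)\|_q\le\sqrt{\|D(t-1)\|_q^2+q(72b^2)^2}+200hb^2.\tag{12}
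$$

First, for any $\alpha\ge0$,

$$
f_t\ge-\alpha\ \text{on }\mathcal N\quad\Longrightarrow\quad D_i(t)\le D_i(t-1)+\alpha\ \text{ for all }i.\tag{13}
$$

Indeed, if $D_i(t)>0$, then $z_i^\pm(t)\in\mathcal N$, and (9) gives $G_i(t)\ge G_i(t-1)-\alpha$.

If $c_t\ge5b$, then $\|z-\hat\theta_t\|_{A_t}\ge4b$ on $\mathcal N$. Thus $f_t\ge0$ on $\mathcal N$ by (11), and (12) follows from (13).

Assume now that $c_t<5b$. For $z\in\mathcal N$ we have $\|z-\hat\theta_t\|_{A_t}\le6b$, so (8) and (11) give

$$
-16b^2\le f_t(z)\le36b^2,\qquad|\langle\nabla f_t(z),v\rangle|\le20b\|v\|_{A_t}.
$$

Define $\ell\in\mathbb R^K$ by

$$
\ell_i=\begin{cases}\frac12f_t(z_i^+(t-1))+\frac12f_t(z_i^-(t-1))&\text{if }D_i(t-1)>0,\\ -16b^2&\text{otherwise.}\end{cases}
$$

Since $K^{1/q}\le2$, we have $\|\ell\|_q\le72b^2$.

Suppose that $D_i(t-1)>0$. Let $z$ be either of the points $z_i^\pm(t-1)$, and let $\langle x_i,v\rangle=0$. Since $z$ minimizes $F_{t-1}$ on its hyperplane, $F_{t-1}(z+v)=F_{t-1}(z)+\|v\|^2_{W_{t-1}}$. By (7) and the convexity of $f_t$,

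$$
F_t(z+v)\ge F_{t-1}(z)+f_t(z)+\frac{\|v\|_{A_t}^2}{h}-20b\|v\|_{A_t}\ge F_{t-1}(z)+f_t(z)-100hb^2 .
$$

Minimizing over $v$ and using (9), we get $G_i(t)\ge G_i(t-1)+\ell_i-100hb^2$. For the arms with $D_i(t-1)=0$, apply (13) with $\alpha=16b^2$. In both cases,

$$
D_i(t)\le|D_i(t-1)-\ell_i|+100hb^2.\tag{14}
$$

Next, apply Lemma 3(b) to the points $z_i^\pm(t-1)$ with $y=\hat\theta_t$. Since $\kappa$ is admissible and $A_t\succeq A(\lambda_t)$, it gives $\mathbb Ef_t(Z)\ge0$. By the choice of the weights,

$$
\sum_iD_i(t-1)^{q-1}\ell_i\ge0.\tag{15}
$$

We now use the standard smoothness inequality for the squared $q$-norm (see Cesa-Bianchi and Lugosi, 2006, proof of Corollary 2.1). For $q\ge2$, a nonzero vector $D\ge0$ and any $\ell$,

$$
\|D-\ell\|_q^2\le\|D\|_q^2-2\|D\|_q^{2-q}\sum_iD_i^{q-1}\ell_i+(q-1)\|\ell\|_q^2 .
$$

With (15), this gives $\|D(t-1)-\ell\|_q^2\le\|D(t-1)\|_q^2+q(72b^2)^2$. The same bound is immediate when $D(t-1)=0$. Taking $q$-norms in (14) proves (12).

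**Step 4: Conclusion.** Since $F_0\ge0$, we have $D(0)=0$. For $\alpha,\beta\ge0$, the triangle inequality in the plane gives

$$
\sqrt{(\alpha\sqrt{t-1}+\beta)^2+\alpha^2}\le\alpha\sqrt t+\beta.
$$

Induction on (12) therefore yields

$$
\|D(M)\|_q\le b^2\big(72\sqrt{qM}+200hM\big).
$$

Here $200hM=400d/\eta\le\sqrt{qM}$ and $b^2=16\Lambda dS/(\eta M)$. By the definition of $M$,

$$
\max_iD_i(M)\le\frac{1168\,\Lambda d\sqrt q}{\eta\sqrt M}\,S\le\eta S.
$$

Thus $G_i(M)\ge-\eta(C+U)$ for every arm $i$. ∎
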